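# Random Subspace Adaptation Beyond Linear Regression: Local Convergence and LoRA's Error Floor in Smoothed Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Subspace Adaptation (ROSA) fine-tunes a model by repeatedly training a rank-$R$ piece of each weight matrix and merging it back. Its authors proved that, in linear regression, an idealized version reaches the full fine-tuning optimum while LoRA stalls. Their experiments suggested the same for nonlinear networks. We prove local forms of both statements at every fixed depth.

We consider the population squared error of networks with large uniform width $d$, centered activations (including ReLU, GELU and tanh), and nondegenerate inputs that are Lipschitz images of a Gaussian. The starting weights are any matrices of bounded spectral norm plus Gaussian noise of fixed relative size. With high probability, on a spectral-norm ball of width-independent radius, distance between functions equals distance between weights up to width-independent constants and ReLU rescalings. In this ball, LoRA's error is therefore bounded below by the layerwise singular-value tails of the target. In contrast, ROSA of any rank, with one gradient step per round, clipping, and a variance penalty for ReLU, comes within a factor $1+\delta$ of the best full fine-tuning in such a ball, for arbitrary labels. Its remaining error decays geometrically on a time scale of $d/R$ rounds. For realizable targets within a small constant Frobenius distance, neither clipping nor the penalty is needed.

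## 1 Introduction

LoRA (Hu et al., 2022) saves memory by confining the update of each weight matrix to rank $R$. ROSA (Hameed et al., 2024) has the same budget of trainable parameters, but periodically merges its adapter and draws a new one from the singular value decomposition (SVD) of the current weights. The intention is that a small rank should cost only time, whereas in LoRA it costs accuracy.

Hameed et al. prove this for multivariate linear regression. If the residual has rank $r$, then $\lceil r/R\rceil$ exactly solved rounds reach the optimum, while LoRA's error is at least a tail sum of squared singular values. They then perturb the layers of a random ReLU network and fine-tune the original network to match. The same pattern appears, and they suggest that their theorem extends to nonlinear models trained by gradient methods.

Both halves of that suggestion depend on one question: **can changes in different layers cancel or imitate one another?** If they can, LoRA may evade its rank limit by using other layers, and the loss has flat directions along which ROSA may be very slow. In deep linear networks they can (Zeng and Lee, 2024). For nonlinear networks, we know of no published width-independent bound that rules this out beyond one hidden layer.

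We show that a small random perturbation of the weights rules it out locally. In the setting of Section 3.1, our contributions are:

- **Stable identifiability at any fixed depth.** On a spectral-norm ball of constant radius, the map from weights to functions is bi-Lipschitz, modulo ReLU rescalings, with constants independent of width (Theorem 1).
- **An Eckart–Young theorem for LoRA.** The layerwise singular-value tails of the target determine LoRA's error in this ball up to constants (Theorem 2).
- **ROSA matches full fine-tuning in such a ball.** For arbitrary labels and every $R\ge1$, a clipped form of ROSA attains $1+\delta$ times the optimal error, plus a geometrically decaying term (Theorem 3).
- **Guarantees without modification.** For realizable targets in a Frobenius ball of constant radius, we prove convergence of ROSA's original sampling scheme and, for smooth activations, of its exactly solved idealization (Theorem 4).

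## 2 Related Work

**Merging and restarting.** ReLoRA (Lialin et al., 2024) and Chain of LoRA (Xia et al., 2024) also accumulate low-rank updates. Malinovsky et al. (2024) obtain linear rates for a randomized chain by assuming smoothness and a Polyak–Łojasiewicz inequality. We derive the required curvature from the network.

**Theory of LoRA.** Zeng and Lee (2024) study expressivity and show that ranks add across the layers of nonsingular linear networks. Jang et al. (2024) analyze the linearized model. Dayi and Chen (2024) treat a rank-one perturbation of the first layer of a two-layer network. They allow much larger perturbations than we do, under structural assumptions. Nwemadji et al. (2026) study single-index models.

**Recovering weights.** Zhong et al. (2017) prove local strong convexity with one hidden layer. Li and Yuan (2017) prove convergence for one hidden ReLU layer in a spectral-norm ball around the identity, and pose the multilayer case as an open problem. These are the closest predecessors of Theorem 1. For deep networks, Fefferman (1994) proves qualitative identifiability, and Fiedler et al. (2021) recover products of weights from chosen queries. Grohs and Trödler (2026) characterize when the Fisher matrix of a tanh network is positive definite. Uniform inverse stability fails in general (Petersen et al., 2021).

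**Techniques.** Our model is a smoothed analysis in the sense of Spielman and Teng (2004). We use the Hermite calculus of random layers (Daniely et al., 2016) and the idea that a fixed small feature space cannot approximate a random neuron (Yehudai and Shamir, 2019). Our test functions use moment matching, as in Diakonikolas et al. (2017). One step uses the balancedness identity of Du et al. (2018).

## 3 Method

### 3.1 ROSA on a Smoothed Network

We write $|\cdot|$ for Euclidean and Frobenius norms, $s_i(\cdot)$ for decreasingly ordered singular values, and $\|g\|=(\mathbb E|g|^2)^{1/2}$ for a random vector $g$. Fix a depth $L\ge2$, a bound $\Lambda\ge1$ and a noise level $\varepsilon\in(0,1]$.

**Data.** The input is $x=\Phi(u)\in\mathbb R^d$, where $u$ is a standard Gaussian vector of any dimension and $\Phi$ is $\Lambda$-Lipschitz. We assume $\mathbb Ex=0$ and $\operatorname{Cov}(x)\succeq I/\Lambda$. The label $y\in\mathbb R^d$ is square-integrable and otherwise arbitrary.

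**Network.** For $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d\times d}$, set

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l)-\mathbb E\sigma(z_l),\qquad f_\theta=z_L .$$

The centering is a population form of mean-only batch normalization (Salimans and Kingma, 2016). It has no effect when $\sigma$ is odd and $x$ is symmetric. Let $|\theta|^2=\sum_l|W_l|^2$ and $\operatorname{Err}(\theta)=\|f_\theta-y\|^2$.

**Activation.** We allow two types.

- *Smooth type:* $\sigma$ is $C^1$ with bounded derivative, and $p_0+p_1\sigma+p_2\sigma'\equiv0$ has no nonzero polynomial solution $(p_0,p_1,p_2)$. Examples are tanh, sigmoid, softplus, SiLU and GELU (Appendix A.2).
- *ReLU type:* $\sigma(t)=\max(t,\kappa t)$ with $0\le\kappa<1$. We set $\sigma'(0)=1$.

For ReLU type, the rescaling $W_l\mapsto\operatorname{diag}(\alpha_l)W_l\operatorname{diag}(\alpha_{l-1})^{-1}$, with positive $\alpha_l$ and $\alpha_0=\alpha_L=\mathbf 1$, preserves $f_\theta$. Let $\mathcal O(\theta)$ be the set of rescalings with all factors in $[1/2,2]$. For smooth type, let $\mathcal O(\theta)=\{\theta\}$.

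**Starting weights.** Fine-tuning starts from $\theta^0$ with

$$W_l^0=\bar W_l+\varepsilon\,\Xi_l/\sqrt d .$$

The $\bar W_l$ are arbitrary fixed matrices with $\|\bar W_l\|_{\rm op}\le\Lambda$. The $\Xi_l$ have independent standard Gaussian entries. Taking $\bar W_l=0$ gives a random network. Define

$$\mathcal B_\rho=\{\theta:\ \|W_l-W_l^0\|_{\rm op}\le\rho\text{ for all }l\}.$$

This ball contains changes of Frobenius norm $\rho\sqrt d$ in each layer, a constant fraction of the norm of the weights.

**ROSA.** One round with rank $R\in\{1,\dots,d\}$ proceeds as follows.

1. In each layer, compute $W=U\Sigma V^\top$ and draw a uniform $R$-element subset $S$ of $\{1,\dots,d\}$.
2. Set $A=U_S\Sigma_S$, $B=V_S^\top$ and $W_{\rm fixed}=W-AB$.
3. Take $K$ gradient steps of size $\eta$ on $\frac12\operatorname{Err}$, jointly in the factors $(A,B)$ of all layers.
4. Merge: $W\leftarrow W_{\rm fixed}+AB$.

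We write $\theta_T$ for the weights after $T$ rounds.

**Clipped ROSA.** This variant has $K=1$. Let

$$M_l=I+W_l^0W_l^{0\top},\qquad X_l=M_l^{-1/2}(W_l-W_l^0).$$

After each merge, singular values of $X_l$ above a threshold $\rho_1$ are lowered to $\rho_1$. A round changes $X_l$ by rank at most $2R$, so the clipping also has rank at most $2R$. For ReLU type, the variant fixes the rescaling freedom by adding $\frac12|q(\theta)-q(\theta^0)|^2$ to the objective, where

$$q(\theta)=\big(\tfrac12\|z_{l,i}\|^2\big)_{l<L,\ i\le d}.$$

### 3.2 Theoretical Analysis

All constants, including radii and $d_0$, depend only on $(L,\Lambda,\varepsilon,\sigma)$ unless stated otherwise. For $d\ge d_0$, the following theorems hold on one event of probability at least $1-C/d$ over the $\Xi_l$. Targets and labels may depend on $\theta^0$.

**Theorem 1 (stable identifiability).** *There is $\rho_0>0$ such that, for all $\theta,\theta'\in\mathcal B_{\rho_0}$,*

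$$c\min_{\theta''\in\mathcal O(\theta')}|\theta-\theta''|^2\ \le\ \|f_\theta-f_{\theta'}\|^2\ \le\ C\min_{\theta''\in\mathcal O(\theta')}|\theta-\theta''|^2 .$$

**Theorem 2 (LoRA's error floor).** *Let $y=f_{\theta^*}$ with $\theta^*\in\mathcal B_{\rho_0}$. Fix ranks $R_1,\dots,R_L\ge0$ and put*

$$\operatorname{Tail}=\min_{\theta'\in\mathcal O(\theta^*)}\ \sum_{l=1}^L\ \sum_{i>R_l}s_i(W_l'-W_l^0)^2 .$$

*Every $\theta\in\mathcal B_{\rho_0}$ with $\operatorname{rank}(W_l-W_l^0)\le R_l$ for all $l$ has $\operatorname{Err}(\theta)\ge c\operatorname{Tail}$. Some $\theta$ with these ranks has $\operatorname{Err}(\theta)\le C\operatorname{Tail}$. For smooth type, it can be chosen in $\mathcal B_{\rho_0}$.*

**Theorem 3 (ROSA matches full fine-tuning).** *For each $\delta\in(0,1]$ there are $\rho,\rho_1,\eta_0>0$ and $d_0$, depending also on $\delta$, with the following property. For arbitrary labels, every $R$, every $\eta\le\eta_0$ and every $T\ge1$, clipped ROSA satisfies*

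$$\mathbb E\min_{t<T}\operatorname{Err}(\theta_t)\ \le\ (1+\delta)\min_{\theta\in\mathcal B_\rho}\operatorname{Err}(\theta)+\frac{C\operatorname{Err}(\theta^0)}{e^{c\eta RT/d}-1}.$$

*If $y=f_{\theta^*}$ with $\theta^*\in\mathcal B_\rho$, then $\mathbb E\operatorname{Err}(\theta_T)\le Ce^{-c\eta RT/d}\operatorname{Err}(\theta^0)$.*

**Theorem 4 (no clipping or penalty).** *There are $\rho_2,\eta_0>0$ such that the following hold whenever $y=f_{\theta^*}$, $|\theta^*-\theta^0|\le\rho_2$ and $\eta\le\eta_0$.*

*(a) If $\sigma$ is of smooth type and $\sigma'$ is Lipschitz, then for every $R$ and every $K\ge1$, ROSA satisfies*

$$\mathbb E\operatorname{Err}(\theta_T)\le e^{-c\eta RT/d}\operatorname{Err}(\theta^0).$$

*(b) For the same activations, suppose each $W_l^*-W_l^0$ has rank at most $r$, with $R\le r\le d$. Let each round instead minimize $\operatorname{Err}$ exactly over all points of $\mathcal B_{\rho_0}$ that differ from the current point by rank at most $R$ in each layer. Then*

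$$\operatorname{Err}(\theta_T)\le\min\big\{(1+RT/r)^{-c},\ e^{-cRT/d}\big\}\operatorname{Err}(\theta^0).$$

*(c) For either activation type, ROSA with $K=1$ and any $R$ has an event $\mathcal S$ of probability at least $1-|\theta^*-\theta^0|/\rho_2$ such that, for all $T$,*

$$\mathbb E[\operatorname{Err}(\theta_T)\mathbf 1_{\mathcal S}]\le Ce^{-c\eta RT/d}\operatorname{Err}(\theta^0).$$

*Proof.* See Appendix A. ∎

We note three consequences for smooth activations.

First, **rank cannot be borrowed from other layers**. Suppose the target changes one layer by a matrix with $R+1$ singular values equal to $\rho_0$. A rank-$R$ adapter in that layer leaves error at least $c\rho_0^2$, even if every other layer is fully trainable within the ball.

Second, **the dependence on $R$ is optimal**. Suppose the target changes one layer by a matrix with $r$ equal nonzero singular values. By Theorem 2, any method that stays in $\mathcal B_{\rho_0}$ and makes rank-$O(R)$ changes needs $\Omega(r/R)$ rounds to reduce the error by a sufficiently large constant factor. At fixed relative accuracy, this matches Theorem 4(b), and for $r=d$ it matches Theorem 3.

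Third, all $Ld^2$ eigenvalues of the population Gauss–Newton matrix at $\theta^0$ lie between two positive constants (Proposition 1).

## 4 Discussion

### 4.1 Why Can the Layers Not Cancel?

The derivative of layer $l+1$ is a sum over the neurons of layer $l$. Neuron $i$ contributes $\sigma(z_i)$ and $\sigma'(z_i)$, multiplied by functions of earlier layers. Those functions lie in the span of $O(d^3)$ fixed functions, whatever the direction of differentiation.

Each neuron has its own Gaussian noise. A function of that noise which is orthogonal to low-degree polynomials is almost orthogonal to all products from this span. We can therefore build a test function for each neuron that detects its contribution and ignores the others. This gives a lower bound one layer at a time. Hypercontractivity then extends the bound from a point to a spectral-norm ball.

Both nonlinearity and noise are needed. Linear networks have exact cancellations between layers, and so do unperturbed networks with duplicated neurons.

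### 4.2 Limitations

The results are local and asymptotic in width. We do not track the constants, and those given by the proof deteriorate rapidly with depth and as $\varepsilon\to0$. In particular, the ball need not contain the unperturbed network $\bar W$.

We treat square, centered, fully connected layers and population gradients. Theorem 2 does not constrain adapters outside the ball. On the spectral-norm ball, convergence is proved only for clipped ROSA. We report no experiments.

### 4.3 Conclusion & Future Work

Near a smoothed network of any fixed depth, a small rank limits LoRA's accuracy, while for ROSA it costs only a factor of order $d/R$ in rounds. It remains open to remove clipping on the whole spectral-norm ball, to obtain useful dependence on depth, and to treat attention layers.

## Appendix A: Theorem Proofs

### A.1 Preliminaries

We use these standard facts about a function $g$ of a standard Gaussian vector $u$ (Boucheron et al., 2013; O'Donnell, 2014). Write $\|\cdot\|_p$ for the $L^p$ norm.

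- If $g$ is scalar and 1-Lipschitz, then $\Pr(|g-\mathbb Eg|>t)\le2e^{-t^2/2}$.
- If $g=\sum_kg_k$ is the Hermite decomposition, then $\mathbb E|\nabla g|^2=\sum_kk\|g_k\|^2$. This implies the Poincaré inequality $\|g-\mathbb Eg\|^2\le\mathbb E|\nabla g|^2$.
- If $u_t$ is a $(1-t)$-correlated copy of $u$, then
$$\|g(u)-g(u_t)\|^2=2\sum_k\big(1-(1-t)^k\big)\|g_k\|^2\le2t\,\mathbb E|\nabla g|^2.\tag{1}$$
- A scalar polynomial of degree at most $k$ satisfies $\|g\|_4\le3^{k/2}\|g\|$.
- For standard Gaussians $\zeta,\zeta'$ with correlation $\varrho$, the orthonormal Hermite polynomials satisfy $\mathbb E H_j(\zeta)H_k(\zeta')=\mathbf 1_{j=k}\varrho^j$.

With probability at least $1-Ce^{-cd}$, every $W_l^0$ has operator norm at most $\Lambda+3$ and columns of norm at least $\varepsilon/2$. We intersect all later events with this one. Activations without a superscript refer to $\theta^0$. Let $\mathcal Cg=g-\mathbb Eg$, and let $\odot$ denote the entrywise product.

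For any network whose operator norms are bounded by a constant, $h_l^\theta$ and $z_l^\theta$ are centered, $C$-Lipschitz functions of $u$. Hence, for every matrix $A$ and $p\ge2$,

$$\|Ah_l^\theta\|_p+\|Az_l^\theta\|_p\le C_p|A|,\qquad\mathbb E|\nabla(Ah_l^\theta)|^2\le C|A|^2.\tag{2}$$

Given two such networks $\theta,\theta'$, let $\gamma_{l,i}$ be the average of $\sigma'$ on the segment from $z^{\theta'}_{l,i}$ to $z^\theta_{l,i}$. For a direction $\Delta=(\Delta_1,\dots,\Delta_L)$, define

$$\hat h_0=0,\qquad\hat z_l=\Delta_lh^{\theta'}_{l-1}+W_l\hat h_{l-1},\qquad\hat h_l=\mathcal C(\gamma_l\odot\hat z_l).\tag{3}$$

By (2), $\|\hat z_l\|_p+\|\hat h_l\|_p\le C_p|\Delta|$. If $\Delta=\theta-\theta'$, induction gives $\hat z_l=z_l^\theta-z_l^{\theta'}$.

For smooth type, put $F(\theta)=f_\theta$ and $J_{\theta,\theta'}\Delta=\hat z_L$. For ReLU type, put

$$F(\theta)=(f_\theta,q(\theta)),\qquad J_{\theta,\theta'}\Delta=\Big(\hat z_L,\ \big(\tfrac12\mathbb E[\hat z_{l,i}(z^\theta_{l,i}+z^{\theta'}_{l,i})]\big)_{l<L,\,i}\Big),$$

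with the direct-sum norm. In both cases,

$$F(\theta)-F(\theta')=J_{\theta,\theta'}(\theta-\theta'),\qquad\|J_{\theta,\theta'}\|_{\rm op}\le C.\tag{4}$$

The operator $J_\theta:=J_{\theta,\theta}$ is the derivative used by backpropagation. Write $J=J_{\theta^0}$, and let $\dot z_l,\dot h_l$ denote (3) when $\theta=\theta'=\theta^0$.

### A.2 Test Functions

Put $\varphi_0=1$, $\varphi_1=\sigma'$ and $\varphi_2=\sigma$. Let $\mathcal A=\{1,2\}$ for smooth type and $\mathcal A=\{1\}$ for ReLU type.

The functions $\varphi_b$, $b\in\mathcal A\cup\{0\}$, are linearly independent over the polynomials. For smooth type this is the assumption. For ReLU type, restrict a relation to the two half-lines.

The assumption holds for tanh and sigmoid because $\sigma'$ is quadratic in $\sigma$ and $\sigma$ is not algebraic. For softplus, SiLU and GELU, letting $t\to-\infty$ gives $p_0=0$, and letting $t\to+\infty$ gives $p_2=-tp_1$. Then $p_1(\sigma-t\sigma')\equiv0$, which forces $p_1=0$.

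**Lemma 1.** *There are a continuous $\omega:\mathbb R\times(0,\infty)\to(0,1]$ and measurable functions $\psi_a(\zeta;m,\nu)\in[-1,1]$, $a\in\mathcal A$, such that*

$$\mathbb E_{\zeta\sim N(0,1)}\big[\psi_a(\zeta;m,\nu)\,\varphi_b(m+\nu\zeta)\,\zeta^j\big]=\mathbf 1_{a=b}\,\omega(m,\nu)\,\mathbb E\zeta^j$$

*for all $b\in\mathcal A\cup\{0\}$ and $0\le j<60$.*

*Proof.* Let $\mathbf e(\zeta)$ be the vector of functions $\varphi_b(m+\nu\zeta)\zeta^j$. They are linearly independent, so $\Gamma=\mathbb E[e^{-\zeta^2}\mathbf e\mathbf e^\top]$ is positive definite. By dominated convergence, $\Gamma$ is continuous in $(m,\nu)$.

Let $\mathbf t_a$ have entries $\mathbf 1_{a=b}\mathbb E\zeta^j$, and set $\psi_a=\omega e^{-\zeta^2}\mathbf e^\top\Gamma^{-1}\mathbf t_a$. This has the required moments. It is bounded by one if $\omega^{-1}=1+C(1+|m|+\nu)\|\Gamma^{-1}\|_{\rm op}$. ∎

### A.3 Regular Layers

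Fix $l<L$ and abbreviate $h=h_{l-1}$, $z_i=z_{l,i}$. Let $\bar w_i$ and $\xi_i$ be the rows of $\bar W_l$ and $\Xi_l$. Then $z_i=m_i+\nu\zeta_i$, where

$$m_i=\langle\bar w_i,h\rangle,\qquad\nu=\varepsilon|h|/\sqrt d,\qquad\zeta_i=\langle\xi_i,h\rangle/|h|.$$

Put $\psi_{a,i}=\psi_a(\zeta_i;m_i,\nu)$ and $\omega_i=\omega(m_i,\nu)$. Both are set to zero where $h=0$.

Let $\mathcal D$ consist of the constant $1$, the coordinates of $h$, and the coordinates of $\dot h_{l-1}$ as $\Delta$ ranges over the standard basis of parameter space. There are at most $3Ld^3$ such functions. Each has $L^8$ norm at most $C$ and depends only on layers before $l$.

Call layer $l$ **regular** if the following hold, with probabilities and expectations over $u$.

- **(R1)** $\Pr(\nu\notin[1/C,C])\le e^{-d/C}$.
- **(R2)** $\Pr(|z_i|\le t)\le Ct$ for all $i$ and all $t\ge d^{-1/8}$.
- **(R3)** For all $\pi,\pi'\in\mathcal D$, $a,a'\in\mathcal A$, $b\in\mathcal A\cup\{0\}$ and all $i,j$,
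$$\big|\mathbb E\big[(\psi_{a,i}\varphi_b(z_j)-\mathbf 1_{i=j,\,a=b}\,\omega_i)\pi\pi'\big]\big|\le d^{-10}.$$
If $i\ne j$, also $|\mathbb E[\psi_{a,i}\psi_{a',j}\pi\pi']|\le d^{-10}$.

For large $d$, (R2) implies $\|z_i\|\ge c$.

**Lemma 2.** *Condition on earlier layers with operator norms at most $\Lambda+3$ and with $\|h\|^2\ge c_*d$. For large $d$, layer $l$ is regular with probability at least $1-C/d$. The constants may depend on $c_*$.*

*Proof.* Property (R1) follows from concentration of the $C$-Lipschitz function $|h|$.

For (R2), let $\Theta(r)=\min(1,(2-|r|)_+)$ and consider $\mathbb E_u\Theta(z_i/t)$ as a function of $\xi_i$. By (2), it is $C/(t\sqrt d)$-Lipschitz. Its mean is at most $Ct$, by (R1) and the Gaussian density bound. It therefore exceeds its mean by $t$ with probability at most $2e^{-cdt^4}\le2e^{-c\sqrt d}$. Take a union bound over $i$ and dyadic $t\in[d^{-1/8},1]$.

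For (R3), let $\varrho$ be the cosine between $h(u)$ and $h(u')$ for independent $u,u'$, taken to be zero if either vector vanishes. Conditioning on $u$ and using (2) and (R1) gives $\mathbb E\varrho^{120}\le Cd^{-60}$.

Condition also on all rows other than $\xi_i$. Each quantity in (R3) has the form $\mathbb E_u\chi(\zeta_i(u),u)$. By Lemma 1, $\chi(\cdot,u)$ is orthogonal to all polynomials of degree below $60$. Let $\chi_k(u)$ be its Hermite coefficients, and let $N(u)^2=\sum_k\chi_k(u)^2$. Then

$$\mathbb E_{\xi_i}\big(\mathbb E_u\chi\big)^2=\mathbb E_{u,u'}\sum_{k\ge60}\chi_k(u)\chi_k(u')\varrho^k\le\mathbb E\big[|\varrho|^{60}N(u)N(u')\big]\le Cd^{-30}\,\mathbb E_uN^2 .$$

After averaging over the other rows, the last factor is at most

$$C\,\mathbb E\big[(1+m_j^2+\nu^2)\pi^2\pi'^2\big]\le C.$$

Each inequality in (R3) thus fails with probability at most $Cd^{-10}$. There are at most $Cd^8$ inequalities. ∎

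**Lemma 3.** *Suppose layer $l$ is regular. Let each coordinate of $g_{a,i}(u)\in\mathbb R^d$ be a linear combination of $\mathcal D$ whose coefficients have $\ell^1$ norm at most $Cd^2$. Put $H=\sum_{a,i}\varphi_a(z_i)g_{a,i}$. Then*

$$\|\mathcal CH\|\Big(2\sum_{a,i}\|g_{a,i}\|^2+Cd^{-3}\Big)^{1/2}\ \ge\ \sum_{a,i}\mathbb E[\omega_i|g_{a,i}|^2]-Cd^{-3}.$$

*Proof.* Let $H^\sharp=\sum_{a,i}\psi_{a,i}g_{a,i}$. Expand over pairs of neurons, output coordinates and pairs of elements of $\mathcal D$. The total error from (R3) is at most $Cd^3\cdot d^4\cdot d^{-10}$. Since $|\psi_{a,i}|\le1$, this gives

$$\mathbb E\langle H,H^\sharp\rangle\ge\sum_{a,i}\mathbb E[\omega_i|g_{a,i}|^2]-Cd^{-3},\qquad\|H^\sharp\|^2\le2\sum_{a,i}\|g_{a,i}\|^2+Cd^{-3}.$$

Each coordinate of $\mathbb EH^\sharp$ is $O(d^{-7})$, by (R3) with $b=0$. Each coordinate of $\mathbb EH$ is $O(d^3)$. Hence $|\langle\mathbb EH,\mathbb EH^\sharp\rangle|\le Cd^{-3}$. Apply Cauchy–Schwarz to $\mathbb E\langle\mathcal CH,H^\sharp\rangle$. ∎

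### A.4 Noise Stability

We write $o_\tau(1)$ for a quantity bounded by a function $e(\tau,d)$ with

$$\lim_{\tau\to0}\limsup_{d\to\infty}e(\tau,d)=0.$$

The function $e$ depends only on the fixed constants. In particular, it is uniform over the networks, neurons and normalized directions under consideration.

Call a family of vector functions **stable** if, uniformly over the family, $\|g\|\le C$ and $\|g(u)-g(u_t)\|=o_t(1)$.

**Lemma 4.** *Let $g$ be stable. Let $a_i$ be random variables, possibly dependent on $u$ and on further randomness, with $|a_i|\le C$ and $\max_i\|a_i\|=o_\tau(1)$. Then $\|a\odot g\|=o_\tau(1)$.*

*Proof.* Let $\tilde g$ be the Hermite projection of $g$ onto degrees at most $k$. By (1),

$$\|g-\tilde g\|\le\|g(u)-g(u_{1/k})\|.$$

Hypercontractivity gives

$$\mathbb E[a_i^2\tilde g_i^2]\le(\mathbb Ea_i^4)^{1/2}\|\tilde g_i\|_4^2\le C3^k\|a_i\|\,\|\tilde g_i\|^2.$$

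Summing over $i$,

$$\|a\odot g\|^2\le C\|g-\tilde g\|^2+C3^k\max_i\|a_i\|.$$

Let $d\to\infty$, then $\tau\to0$, then $k\to\infty$. ∎

**Lemma 5.** *Suppose layer $l$ is regular.*

*(i) If $z',z''$ are within $o_\tau(1)$ of $z_{l,i}$ in $L^2$, then the average of $\sigma'$ between $z'$ and $z''$ is within $o_\tau(1)$ of $\sigma'(z_{l,i})$ in $L^2$.*

*(ii) If $g$ is stable, so is $\sigma'(z_l)\odot g$.*

*Proof.* (i) For smooth type, $\sigma'$ is bounded and uniformly continuous on compact sets, and $\|z_{l,i}\|\le C$. The claim follows from Chebyshev's inequality.

For ReLU type, the difference vanishes unless $|z_{l,i}|\le t$ or one of the two deviations exceeds $t$. By (R2), this has probability at most $Ct+o_\tau(1)/t^2$ for every fixed $t>0$.

(ii) The difference between the values at $u$ and $u_t$ is

$$\sigma'(z_l(u_t))\odot(g(u)-g(u_t))+\big(\sigma'(z_l(u))-\sigma'(z_l(u_t))\big)\odot g(u).$$

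The first term is $o_t(1)$ in $L^2$. So is the second, by (1), part (i) and Lemma 4. ∎

Stability is also preserved by sums, centering and multiplication by fixed matrices of bounded operator norm. Constant unit vectors are stable. By (1) and (2), so is $\Delta_lh_{l-1}$ for $|\Delta_l|\le1$. Consequently, **$\dot z_l$ is stable for $|\Delta|\le1$ whenever the layers before $l$ are regular.**

### A.5 The Derivative Is Well Conditioned

**Proposition 1.** *For large $d$, with probability at least $1-C/d$, all hidden layers are regular and $c|\Delta|\le\|J\Delta\|\le C|\Delta|$ for every $\Delta$.*

*Proof.* The upper bound is (4). Put $\lambda_{k,i}=\mathbb E[\dot z_{k,i}z_{k,i}]$ for ReLU type and $\lambda_{k,i}=0$ for smooth type. We show inductively that

$$\|\dot z_l\|^2+\sum_{k<l}|\lambda_k|^2\ \ge\ c_l\sum_{k\le l}|\Delta_k|^2\qquad\text{for all }\Delta.\tag{5}$$

The case $l=L$ is the required lower bound. The case $l=1$ follows from $\operatorname{Cov}(x)\succeq I/\Lambda$.

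Assume (5), and that the layers before $l$ are regular. Taking $\Delta_l=I$ and all other blocks zero gives $\|h_{l-1}\|^2\ge c_ld$. This last event depends only on earlier layers. By Lemma 2, layer $l$ is therefore regular outside a further event of probability $C/d$.

Normalize $\sum_{k\le l+1}|\Delta_k|^2=1$. Let $\beta_i$ and $v_i$ be the columns of $\Delta_{l+1}$ and $W^0_{l+1}$. Dropping the index $l$,

$$\dot z_{l+1}=\mathcal C\sum_i\big[\sigma(z_i)\beta_i+\sigma'(z_i)\dot z_iv_i\big].$$

This has the form in Lemma 3, with the following choices.

- For smooth type, $g_{1,i}=\dot z_iv_i$ and $g_{2,i}=\beta_i$.
- For ReLU type, $g_{1,i}=\dot z_iv_i+z_i\beta_i$, because $\sigma(t)=t\sigma'(t)$.

The coefficient condition holds because $z_i$ and $\dot z_i$ are combinations of $\mathcal D$ with $\ell^1$ coefficient norm $O(d^{3/2})$.

Let $N=\sum_{a,i}\|g_{a,i}\|^2$, so $N\le C$. For smooth type,

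$$\sum_a\|g_{a,i}\|^2\ge c(\|\dot z_i\|^2+|\beta_i|^2),$$

since $|v_i|\ge\varepsilon/2$. For ReLU type, using also $\|z_i\|\ge c$,

$$\|g_{1,i}\|^2=|v_i|^2\|\dot z_i\|^2+|\beta_i|^2\|z_i\|^2+2\lambda_{l,i}\langle\beta_i,v_i\rangle\ge c(\|\dot z_i\|^2+|\beta_i|^2)-C\lambda_{l,i}^2 .$$

With (5), both cases give $N+C\sum_{k\le l}|\lambda_k|^2\ge c'$. If the second term is at least $c'/2$, the induction step is complete. Otherwise $N\ge c'/2$.

Let $\mathcal F_i$ be the event that $|m_i|>1/\tau$ or that $\nu$ lies outside the interval in (R1). Then $\max_i\Pr(\mathcal F_i)=o_\tau(1)$, and

$$\sum_{a,i}\mathbb E[\mathbf 1_{\mathcal F_i}|g_{a,i}|^2]\le C\sum_i\mathbb E\big[\mathbf 1_{\mathcal F_i}\big(\dot z_i^2+|\beta_i|^2(1+z_i^2)\big)\big]=o_\tau(1).$$

Here Lemma 4 handles the terms $\dot z_i^2$. Cauchy–Schwarz and (2) handle the others.

Fix $\tau$ so that this sum is at most $c'/4$ for large $d$. Outside $\mathcal F_i$, the pair $(m_i,\nu)$ lies in a fixed compact set, on which $\omega\ge\omega_0>0$. Therefore

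$$\sum_{a,i}\mathbb E[\omega_i|g_{a,i}|^2]\ge\omega_0c'/4 .$$

Lemma 3 now gives $\|\dot z_{l+1}\|\ge c$, completing the induction. ∎

From here on we work on the event of Proposition 1.

### A.6 Extension to a Spectral-Norm Ball

**Proposition 2.** *Uniformly over $\theta,\theta'\in\mathcal B_\rho$ and unit vectors $e$,*

$$\|\langle e,z_l^\theta-z_l\rangle\|+\|\langle e,h_l^\theta-h_l\rangle\|=o_\rho(1)\quad(l<L),\tag{6}$$

$$\|J_{\theta,\theta'}-J\|_{\rm op}=o_\rho(1).\tag{7}$$

*Proof.* We prove (6) by induction on $l$. Put $D_k^\theta=\operatorname{diag}\sigma'(z_k^\theta)$. Almost everywhere,

$$\nabla_u\langle e,z_l^\theta\rangle=(\nabla\Phi)^\top W_1^\top D_1^\theta W_2^\top\cdots D_{l-1}^\theta W_l^\top e .$$

This also holds for ReLU type, since a Lipschitz function has zero gradient almost everywhere on its zero set.

Subtract the same product at $\theta^0$ and telescope, keeping the factors of $\theta^0$ on the right. In each term, the factors on the left have bounded operator norm. The vector on the right is stable by Lemma 5(ii). The middle factor is of one of two kinds.

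- It is $(W_k-W_k^0)^\top$, of operator norm at most $\rho$.
- It is a difference of diagonal matrices $D_k$ with $k<l$. Its entries are $o_\rho(1)$ in $L^2$, by induction and Lemma 5(i).

By Lemma 4, the difference of gradients is $o_\rho(1)$ in $L^2$. Both functions are centered, so the Poincaré inequality gives the bound for $z_l$. Repeating the argument with the additional factor $D_l^\theta$ gives the bound for $h_l$.

For (7), take $|\Delta|\le1$. From (3),

$$\hat z_l-\dot z_l=\Delta_l(h^{\theta'}_{l-1}-h_{l-1})+(W_l-W_l^0)\hat h_{l-1}+W_l^0(\hat h_{l-1}-\dot h_{l-1}),$$

$$\hat h_l-\dot h_l=\mathcal C\big[\gamma_l\odot(\hat z_l-\dot z_l)+(\gamma_l-\sigma'(z_l))\odot\dot z_l\big].\tag{8}$$

The first term on the first line is $o_\rho(1)$, by applying (6) to each row of $\Delta_l$. The second is $O(\rho)$. The last term on the second line is $o_\rho(1)$, by (6) and Lemmas 4 and 5(i). Induction gives $\|\hat z_l-\dot z_l\|=o_\rho(1)$ for every $l$.

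For ReLU type, each additional coordinate of $(J_{\theta,\theta'}-J)\Delta$ is at most

$$C\|\hat z_{l,i}-\dot z_{l,i}\|+o_\rho(1)\|\dot z_{l,i}\|.$$

Summing squares finishes the proof. ∎

Combining (4) and the two propositions, for sufficiently small $\rho$ and all $\theta,\theta'\in\mathcal B_\rho$,

$$\|F(\theta)-F(\theta')\|\ge c|\theta-\theta'|,\qquad\|F(\theta)-F(\theta')-J_\theta(\theta-\theta')\|\le o_\rho(1)|\theta-\theta'|.\tag{9}$$

### A.7 Proofs of Theorems 1 and 2

The upper bound in Theorem 1 is (4), applied to $\theta$ and any member of $\mathcal O(\theta')$. For smooth type, the lower bound is (9).

For ReLU type, take $\theta,\theta'\in\mathcal B_\rho$. Rescale $\theta'$ by

$$\alpha_{l,i}=\|z^\theta_{l,i}\|/\|z^{\theta'}_{l,i}\|.$$

By (6) and $\|z_{l,i}\|\ge c$, these factors are uniformly $1+o_\rho(1)$. The resulting point satisfies

$$\theta''\in\mathcal O(\theta')\cap\mathcal B_{o_\rho(1)},\qquad q(\theta'')=q(\theta).\tag{10}$$

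For small enough $\rho$, (9) therefore gives

$$\|f_\theta-f_{\theta'}\|=\|F(\theta)-F(\theta'')\|\ge c|\theta-\theta''|.$$

This proves Theorem 1.

For Theorem 2, the Eckart–Young theorem states that $\sum_{i>R}s_i(Z)^2$ is the squared Frobenius distance from $Z$ to the matrices of rank at most $R$. Applying it in each layer and using Theorem 1 gives the lower bound.

For the upper bound, take the minimizing $\theta'\in\mathcal O(\theta^*)$, truncate the SVD of each $W_l'-W_l^0$, and apply (4). Truncation does not increase operator norms, so for smooth type the result lies in $\mathcal B_{\rho_0}$. ∎

### A.8 Proof of Theorem 3

Let $\mathcal K=\{\theta:\|X_l\|_{\rm op}\le\rho_1\text{ for all }l\}$. Since $I\preceq M_l\preceq CI$, we have

$$\mathcal B_{\rho_1}\subseteq\mathcal K\subseteq\mathcal B_{C\rho_1}.$$

Clipping is the Euclidean projection onto $\mathcal K$ in the coordinates $X_l$.

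Put $Y=y$ for smooth type and $Y=(y,q(\theta^0))$ for ReLU type. With $\mathbf r=F(\theta)-Y$, the objective is $\frac12\|\mathbf r\|^2$. Its gradient is $G=J_\theta^*\mathbf r$, so $|G|\le C\|\mathbf r\|$.

**The comparator.** We will choose $\rho_1$ small, and then $\rho$ smaller still. Let $\theta^*$ minimize $\operatorname{Err}$ on $\mathcal B_\rho$. For ReLU type, replace it by its rescaling with $q(\theta^*)=q(\theta^0)$. By (10), we may assume $\theta^*\in\mathcal K$. Then $\mathbf r^*=F(\theta^*)-Y$ satisfies $\|\mathbf r^*\|^2=\min_{\mathcal B_\rho}\operatorname{Err}$.

Write $E=\theta-\theta^*$ and $\Psi=\sum_l|X_l-X_l^*|^2$. Then $c|E|^2\le\Psi\le|E|^2$. By (9), the initial value satisfies

$$\Psi_0\le C\|f_{\theta^*}-f_{\theta^0}\|^2\le C\operatorname{Err}(\theta^0).$$

**One round.** Drop the layer index. A gradient step on $(A,B)$ changes $W$ by $-\eta P+\eta^2Q$, where

$$P=GV_SV_S^\top+U_S\Sigma_S^2U_S^\top G,\qquad Q=GV_S\Sigma_SU_S^\top G.$$

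The matrices $U,V$ are square and orthogonal, and each index belongs to $S$ with probability $R/d$. Also, the nuclear norm satisfies $\|Q\|_*\le C(|GV_S|^2+|U_S^\top G|^2)$. Hence

$$\mathbb EP=\tfrac Rd(I+WW^\top)G,\qquad\mathbb E|P|^2+\mathbb E\|Q\|_*\le C\tfrac Rd|G|^2.\tag{11}$$

Let $\tilde X$ be the matrix before clipping and $X^+$ the matrix after it. The projection inequality gives

$$|X^+-X^*|^2\le\langle\tilde X-X^*,X^+-X^*\rangle.$$

On the right, bound the $Q$ term using $\|X^+-X^*\|_{\rm op}\le2\rho_1$, and bound the remaining term by Young's inequality. This yields

$$|X^+-X^*|^2\le|X-X^*-\eta M^{-1/2}P|^2+4\rho_1\eta^2\|Q\|_* .$$

On $\mathcal K$, we have $\|M^{-1}(I+WW^\top)-I\|_{\rm op}\le C\rho_1$. Put $\mu=\eta R/d$, sum over layers and use (11):

$$\mathbb E\Psi^+\le\Psi-2\mu\langle E,G\rangle+C\mu\rho_1|E||G|+C\mu\eta|G|^2.\tag{12}$$

By (9),

$$\begin{aligned}2\langle E,G\rangle&\ge2\langle\mathbf r-\mathbf r^*,\mathbf r\rangle-o_{\rho_1}(1)|E|\|\mathbf r\|\\&=\|\mathbf r\|^2-\|\mathbf r^*\|^2+\|\mathbf r-\mathbf r^*\|^2-o_{\rho_1}(1)|E|\|\mathbf r\|\\&\ge\|\mathbf r\|^2-\|\mathbf r^*\|^2+c|E|^2-o_{\rho_1}(1)|E|\|\mathbf r\|.\end{aligned}$$

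Substitute this in (12) and apply Young's inequality to the mixed terms. For small enough $\rho_1$ and $\eta_0$, and large $d$,

$$\mathbb E\Psi^+\le(1-c_1\mu)\Psi-\mu\Big(\frac{\|\mathbf r\|^2}{1+\delta}-\|\mathbf r^*\|^2\Big),\tag{13}$$

where $c_1>0$ does not depend on $\delta$.

**Conclusion.** Unroll (13) and use $\Psi_T\ge0$. A weighted average over $t<T$ of the expectations of the bracketed term is at most

$$\frac{c_1\Psi_0}{(1-c_1\mu)^{-T}-1}\le\frac{c_1\Psi_0}{e^{c_1\mu T}-1}.$$

Since $\operatorname{Err}(\theta_t)\le\|\mathbf r_t\|^2$, the first claim follows.

If $\mathbf r^*=0$, then (13) gives $\mathbb E\Psi_T\le e^{-c_1\mu T}\Psi_0$. Moreover $\operatorname{Err}(\theta_T)\le C\Psi_T$ by (4). This proves the second claim. ∎

### A.9 Proof of Theorem 4

Let $\mathcal L=\frac12\operatorname{Err}$.

**Curvature for (a) and (b).** Fix a sufficiently small $\rho\le\rho_0$, and take $\rho_2$ much smaller. The set $\mathcal N=\{|\theta-\theta^*|\le\rho/2\}$ lies in $\mathcal B_\rho$. On it, (4) and (9) give

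$$c|E|^2\le\mathcal L\le C|E|^2,\qquad\langle\nabla\mathcal L,E\rangle\ge\mathcal L,\qquad|\nabla\mathcal L|^2\ge c\mathcal L,\tag{14}$$

where $E=\theta-\theta^*$.

We also have $\|J_\theta-J_{\theta'}\|_{\rm op}\le C|\theta-\theta'|$ on $\mathcal N$. To see this, repeat the subtraction (8) for $J_\theta$ and $J_{\theta'}$. As $\sigma'$ is Lipschitz, the term containing the difference of activation derivatives has norm at most

$$C\|z_l^\theta-z_l^{\theta'}\|_4\,\|\hat z_l\|_4\le C|\theta-\theta'||\Delta|.$$

The other new terms satisfy the same final bound by (3). Thus $\nabla\mathcal L$ is $C$-Lipschitz on $\mathcal N$.

**(a)** Let $\ell(A,B)$ be the loss as a function of the factors of all layers. We show inductively that each inner step decreases $\ell$ by at least $\frac\eta2|\nabla\ell|^2$, and that every iterate has $|E|\le\rho/4$.

Assume this up to the current step. In each layer, the terms linear in $\eta$ cancel in the update of $A^\top A-BB^\top$. Its total change during the current round therefore has norm at most

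$$\eta^2\sum|\nabla\ell|^2\le2\eta\mathcal L(\theta^0)\le1.$$

At the start of the round it equals $\Sigma_S^2-I$, so it remains bounded in operator norm. So does $AB=W-W_{\rm fixed}$. Consequently,

$$\|A\|_{\rm op}^4\le\|AB\|_{\rm op}^2+C\|A\|_{\rm op}^2,\qquad\|B\|_{\rm op}^2\le\|A\|_{\rm op}^2+C.$$

Both factors are thus bounded by a constant independent of $K$ and $R$.

For small $\eta_0$, the next step stays in $\mathcal N$, and $\nabla\ell$ is $C$-Lipschitz along it. The descent lemma gives the claimed decrease. Then (14) gives $|E|\le C\rho_2\le\rho/4$, closing the induction.

At the first step of a round,

$$\mathbb E|\nabla\ell|^2\ge\sum_l\mathbb E|G_lV_{l,S}|^2=\tfrac Rd|\nabla\mathcal L|^2\ge c\tfrac Rd\mathcal L.$$

Later steps do not increase the loss. This proves (a).

**(b)** The loss never increases, so Theorem 1 keeps every iterate in $\mathcal N$. After $t$ rounds, each block of $E$ has rank at most $n=\min(d,r+tR)$.

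In each layer, write this block as a sum of $n$ SVD terms, allowing zeros, and retain a uniform subset of $R$ terms. The resulting direction $Z$ satisfies

$$\mathbb EZ=\tfrac RnE,\qquad\mathbb E|Z|^2=\tfrac Rn|E|^2.$$

For $\tau\in[0,1]$, the point $\theta_t-\tau Z$ lies in $\mathcal N$ and is a permitted update. Smoothness and (14) give

$$\mathbb E\mathcal L(\theta_t-\tau Z)\le\big(1-\tau\tfrac Rn+C\tau^2\tfrac Rn\big)\mathcal L(\theta_t).$$

With a small constant $\tau$, exact minimization therefore contracts the loss by a factor $1-cR/n$. Multiplying these factors proves (b).

**(c)** Choose a small $\rho$, then a much smaller $\rho'$, and take $\rho_2\le\rho'$. Let

$$\mathcal Z=\{\theta'\in\mathcal B_\rho:f_{\theta'}=y\}.$$

Let $\Psi(\theta)$ be the squared distance to $\mathcal Z$ in the coordinates $X_l$. Let $T_*$ be the first time that $|\theta_t-\theta^0|>\rho'$.

Before $T_*$, (4), (9) and (10) give $c\operatorname{Err}\le\Psi\le C\operatorname{Err}$. Let $E$ be the difference from a nearest point of $\mathcal Z$. The $f$-component of (9) gives $\langle E,G\rangle\ge\frac12\operatorname{Err}$, where $G$ is now the unpenalized gradient.

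Since $|E|$ and $|G|$ are bounded, expanding the square and using (11) gives (12) without any projection, with $\rho$ in place of $\rho_1$. For small $\rho$ and $\eta_0$, it follows that

$$\mathbb E[\Psi(\theta_t)\mathbf 1_{t<T_*}]\le(1-c\mu)^t\,\Psi(\theta^0).\tag{15}$$

By (11), each increment before $T_*$ has conditional mean of norm at most $C\mu\sqrt{\Psi(\theta_t)}$, and conditional second moment at most $C\eta\mu\Psi(\theta_t)$. Sum the conditional means using (15), and apply Doob's inequality to the martingale part. This gives

$$\mathbb E\sup_t|\theta_{t\wedge T_*}-\theta^0|\le C\sqrt{\Psi(\theta^0)}\le C|\theta^*-\theta^0|.$$

By Markov's inequality, $\Pr(T_*<\infty)\le C|\theta^*-\theta^0|/\rho'$. Take $\rho_2\le\rho'/C$ and $\mathcal S=\{T_*=\infty\}$. The error bound follows from (15). ∎
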